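# A short convergence proof for a first-order inexact primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Jiang, Wu, Cai and Zhang on their inexact primal-dual algorithm (I-PDA) for finite-dimensional convex-concave problems with bilinear coupling. If a saddle point exists and the usual step size condition holds, the iterates converge to a saddle point. If the inverse KKT mapping is also calm at the origin for this limit, the distance to the solution set decreases Q-linearly from the first iteration and the iterates converge R-linearly. The proof rests on one lemma, in which the relative error is handled by the inequality $2\alpha-1\le\alpha^2$. Under the same hypotheses, it also gives a smaller eventual contraction factor and Q-linear convergence of the iterates in the norm of the algorithm. Finally, a two-step example shows that the accompanying $\mathcal O(1/N)$ ergodic bound is false as printed. We prove that bound for weighted averages at every comparison point, and for uniform averages at saddle points.

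**Keywords** Saddle point problems · Primal-dual algorithm · Relative error · Fejér monotonicity · Calmness · Linear convergence

**Mathematics subject classification** 90C25 · 90C47 · 65K15

## 1 Introduction

This paper concerns an inexact method for the saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y).\tag{1}$$

Here $\mathcal X$ and $\mathcal Y$ are finite-dimensional real inner product spaces, $K:\mathcal X\to\mathcal Y$ is linear with norm $L$, and $f$, $g$ are proper, convex and lower semicontinuous. We assume throughout that (1) has a saddle point.

The primal-dual algorithm (PDA) of Chambolle and Pock [3] takes step sizes $\tau,\sigma>0$ with $\tau\sigma L^2<1$ and iterates

$$x^{k+1}=\operatorname{prox}_{\tau f}(x^k-\tau K^*y^k),\qquad y^{k+1}=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K(2x^{k+1}-x^k)\big).$$

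He and Yuan [5] recognized it as a proximal point method in a suitable metric. Versions that evaluate the proximal mappings approximately were studied in [1, 6, 11].

Jiang, Wu, Cai and Zhang [7] proposed I-PDA, which computes the second proximal mapping up to a relative error and then makes a correction step. Their main result [7, Theorem 2] states that the iterates converge to a saddle point. Under a calmness condition, it further states that their distance to the solution set contracts at every iteration and that they converge R-linearly.

The closest earlier work is the hybrid projection-proximal method of Solodov and Svaiter [15, 17] and its variable metric form [10]. In the metric of [5], I-PDA is a method of this type. It is also an instance of the recent framework of Marcavillaca and Roldán [9, Algorithm 3.3]. Their convergence proof estimates the depth and the normal vector of a separating half-space separately, and then uses maximal monotonicity and Opial's lemma. Their linear rate [9, Theorem 3.13] is local and assumes metric subregularity with common constants at all solutions. Shen et al. [14] obtain an eventual linear rate for a related framework under subregularity at the limit.

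We prove [7, Theorem 2] in full from the subgradient inequality and two basic properties of proximal mappings. Like the proofs above, ours follows the classical Fejér strategy [2]. It is shorter for three reasons.

- One line, (13) below, gives both the lower bound on the correction step size and the required descent. It replaces the expansions (29)–(36) of [7] and the separate half-space estimates of [9].
- One bound on the KKT residual serves both to identify the limit and to apply calmness. We need no maximal monotonicity theorem, no limit passage in variational inequalities, and no conversion between regularity conditions.
- One inequality, (20), evaluated at two solutions, gives the linear rates for all iterations. No series of steps has to be summed.

The last step also shows that, under calmness, the iterates converge Q-linearly. For exact methods this improvement is known; see X. Jiang [8, Theorem 4.1] and also [18].

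We treat the ergodic estimate of [7, Theorem 1] as well, although the main theorem does not depend on it. That estimate is false in its printed generality. We prove it, with the same constant, for uniform averages when the comparison point is a saddle point, and for weighted averages at every comparison point. Weighting by the correction step sizes is a known device [4, 14].

Section 2 fixes the notation. Section 3 recalls I-PDA and proves the key lemma and global convergence. Section 4 proves linear convergence. Section 5 gives the counterexample, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations and basic concepts

For a proper lower semicontinuous convex function $h$, let $\operatorname{prox}_h(z)$ be the minimizer of $h+\frac12\|\cdot-z\|^2$. We use two standard facts [13, Section 31]: $p=\operatorname{prox}_h(z)$ if and only if $z-p\in\partial h(p)$, and $\operatorname{prox}_h$ is 1-Lipschitz.

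Write $u=(x,y)\in\mathcal U:=\mathcal X\times\mathcal Y$. The set $\widehat{\mathcal U}$ of saddle points consists of the points with $-K^*y\in\partial f(x)$ and $Kx\in\partial g(y)$. It is therefore the zero set of the continuous KKT mapping

$$R(u):=\big(x-\operatorname{prox}_f(x-K^*y),\ \ y-\operatorname{prox}_g(y+Kx)\big).\tag{2}$$

In particular, $\widehat{\mathcal U}$ is closed. As in [7, (44)], we say that $R^{-1}$ is *calm at the origin for* $u^\infty\in\widehat{\mathcal U}$ with modulus $\theta>0$ if, for some $r>0$,

$$\operatorname{dist}(u,\widehat{\mathcal U})\le\theta\|R(u)\|\qquad\text{whenever }\|u-u^\infty\|\le r.\tag{3}$$

For $u'=(x',y')\in\operatorname{dom}f\times\operatorname{dom}g$ and $u\in\mathcal U$, define the gap

$$\Gamma(u',u):=\mathcal L(x',y)-\mathcal L(x,y').$$

It is convex in $u'$, and it is nonnegative when $u\in\widehat{\mathcal U}$. If $u\notin\operatorname{dom}f\times\operatorname{dom}g$, it equals $-\infty$ and all upper bounds on it are trivial.

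### 2.2 The metric

Fix $\tau,\sigma>0$ with $\tau\sigma L^2<1$. Then the self-adjoint operators

$$G:=\begin{pmatrix}\frac1\tau I&-K^*\\-K&\frac1\sigma I\end{pmatrix},\qquad H:=\Big(\frac1\sigma I-\tau KK^*\Big)^{-1}\tag{4}$$

are positive definite. Put $\langle u,u'\rangle_G:=\langle u,Gu'\rangle$, with associated norm $\|\cdot\|_G$ and distance $\operatorname{dist}_G$, and put $\|e\|_H^2:=\langle e,He\rangle$. If $\beta$ is the largest eigenvalue of $G$, then

$$\|u\|_G\le\sqrt\beta\,\|u\|,\qquad\|Gu\|\le\sqrt\beta\,\|u\|_G.\tag{5}$$

## 3 The inexact primal-dual algorithm

We first write [7, Algorithm 1] in this notation.

**Algorithm 1 (I-PDA).** Take $\eta\in[0,1)$, $\rho\in(0,2)$ and $u^0\in\mathcal U$. For $k=0,1,\dots$, perform the following steps.

1. Compute
$$\tilde x^k=\operatorname{prox}_{\tau f}(x^k-\tau K^*y^k).\tag{6}$$
2. Find $\tilde y^k$ and $e^k$ such that, with $\tilde u^k:=(\tilde x^k,\tilde y^k)$ and $v^k:=u^k-\tilde u^k$,
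$$e^k\in\partial g(\tilde y^k)-K(2\tilde x^k-x^k)+\tfrac1\sigma(\tilde y^k-y^k),\tag{7}$$
$$\|e^k\|_H\le\eta\|v^k\|_G.\tag{8}$$
3. Set
$$d^k=v^k+(\tau K^*He^k,\,He^k),\qquad\alpha_k=\frac{\langle v^k,d^k\rangle_G}{\|d^k\|_G^2},\qquad u^{k+1}=u^k-\rho\alpha_kd^k.\tag{9}$$

The convergence theorems concern infinite sequences, so we omit the stopping test $\|d^k\|_G^2<\epsilon$ and set $\alpha_k=1$ when $d^k=0$. Thus $\langle v^k,d^k\rangle_G=\alpha_k\|d^k\|_G^2$ in all cases. Step 2 is always feasible, since the exact proximal point satisfies it with $e^k=0$. Our results hold for every choice satisfying (7) and (8), whichever inner solver produces it.

Let

$$c:=\rho(2-\rho)(1-\eta^2)\in(0,1].$$

The next lemma contains everything we need about one iteration.

**Lemma 1.** *For all $k\ge0$ and $u\in\mathcal U$, we have $\alpha_k\ge\frac12$ and*

$$\|u^{k+1}-u\|_G^2+c\|v^k\|_G^2+2\rho\alpha_k\Gamma(\tilde u^k,u)\le\|u^k-u\|_G^2,\tag{10}$$

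$$\|R(\tilde u^k)\|\le2\sqrt\beta\,\|v^k\|_G.\tag{11}$$

*Proof.* We drop the index $k$ from $\tilde u$, $v$, $d$, $e$ and $\alpha$. By (4) and (9), $G(d-v)=(0,e)$. Hence (8) gives

$$\|d-v\|_G^2=\langle He,e\rangle\le\eta^2\|v\|_G^2.\tag{12}$$

Since $\langle v,d\rangle_G=\alpha\|d\|_G^2$, it follows that

$$(1-\eta^2)\|v\|_G^2\le\|v\|_G^2-\|d-v\|_G^2=(2\alpha-1)\|d\|_G^2\le\alpha^2\|d\|_G^2.\tag{13}$$

In particular $\alpha\ge\frac12$; when $d=0$ this holds by convention.

Put $w=(w_1,w_2):=Gd=Gv+(0,e)$. Then (6) and (7) read

$$w_1-K^*\tilde y\in\partial f(\tilde x),\qquad w_2+K\tilde x\in\partial g(\tilde y).\tag{14}$$

Adding the two subgradient inequalities at $x$ and $y$ gives $\Gamma(\tilde u,u)\le\langle w,\tilde u-u\rangle$. Since $u^k-u=v+(\tilde u-u)$, expanding the square gives

$$\|u^k-\rho\alpha d-u\|_G^2=\|u^k-u\|_G^2-\rho(2-\rho)\alpha^2\|d\|_G^2-2\rho\alpha\langle w,\tilde u-u\rangle.$$

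These two relations and (13) prove (10).

The inclusions (14) also say that $\tilde x=\operatorname{prox}_f(\tilde x-K^*\tilde y+w_1)$ and $\tilde y=\operatorname{prox}_g(\tilde y+K\tilde x+w_2)$. Proximal mappings are 1-Lipschitz, so (2) and (5) give $\|R(\tilde u)\|\le\|w\|\le\sqrt\beta\|d\|_G$. Finally $\|d\|_G\le2\|v\|_G$ by (12), which proves (11). □

Global convergence and the ergodic rate follow directly. For $N\ge1$, define the uniform and weighted averages

$$U^N:=\frac1N\sum_{k=0}^{N-1}\tilde u^k,\qquad W^N:=\frac{\sum_{k=0}^{N-1}\alpha_k\tilde u^k}{\sum_{k=0}^{N-1}\alpha_k}.$$

**Theorem 1.** *Every run of Algorithm 1 has the following properties.*

*(i) The sequences $\{u^k\}$ and $\{\tilde u^k\}$ converge to the same point $u^\infty\in\widehat{\mathcal U}$.*

*(ii) For all $N\ge1$ and $u\in\mathcal U$,*

$$\Gamma(W^N,u)\le\frac{\|u^0-u\|_G^2}{\rho N}.\tag{15}$$

*The same bound holds for $\Gamma(U^N,u)$ if $u\in\widehat{\mathcal U}$ or if $\eta=0$.*

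*Proof.* (i) The gap is nonnegative at saddle points, so (10) gives

$$\|u^{k+1}-\hat u\|_G^2\le\|u^k-\hat u\|_G^2-c\|v^k\|_G^2\qquad\text{for all }\hat u\in\widehat{\mathcal U}.\tag{16}$$

Thus $v^k\to0$, and $\{u^k\}$ is bounded. Let $u^\infty$ be a cluster point of $\{u^k\}$, and hence of $\{\tilde u^k\}$. By (11) and continuity, $R(u^\infty)=0$. Taking $\hat u=u^\infty$ in (16) shows that $\|u^k-u^\infty\|_G$ is nonincreasing. It tends to zero along a subsequence, so $u^k\to u^\infty$ and $\tilde u^k=u^k-v^k\to u^\infty$.

(ii) Summing (10) gives

$$\rho\sum_{k=0}^{N-1}2\alpha_k\Gamma(\tilde u^k,u)\le\|u^0-u\|_G^2.$$

Jensen's inequality and $\sum_{k<N}2\alpha_k\ge N$ yield (15). If $u\in\widehat{\mathcal U}$, each gap is nonnegative, so we may replace $2\alpha_k$ by $1$ before applying Jensen's inequality. If $\eta=0$, then $d^k=v^k$ and $\alpha_k=1$, so $U^N=W^N$. □

## 4 Linear convergence

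Theorem 1(i) is part (i) of [7, Theorem 2]. We now prove the two remaining parts, which are the ones that use calmness. For $t>0$, let

$$q(t):=\sqrt{1-\frac{c}{(1+2\beta t)^2}}\in(0,1).$$

**Theorem 2.** *Let $u^\infty$ be the limit of a run of Algorithm 1, and suppose that (3) holds. Then there is $\xi\in(0,1)$ with the following properties.*

*(i) For every $k\ge0$,*

$$\operatorname{dist}_G(u^{k+1},\widehat{\mathcal U})\le\xi\operatorname{dist}_G(u^k,\widehat{\mathcal U}).\tag{17}$$

*For all sufficiently large $k$, this holds with $q(\theta)$ in place of $\xi$.*

*(ii) The iterates converge R-linearly, and even Q-linearly in the $G$-norm: for every $k\ge0$,*

$$\|u^k-u^\infty\|_G\le2\xi^k\operatorname{dist}_G(u^0,\widehat{\mathcal U}),\tag{18}$$

$$\|u^{k+1}-u^\infty\|_G\le\tfrac12\sqrt{3+\xi^2}\;\|u^k-u^\infty\|_G.\tag{19}$$

*Proof.* Only finitely many of the points $\tilde u^k$ lie outside the ball in (3), and $\operatorname{dist}(\cdot,\widehat{\mathcal U})$ vanishes wherever $R$ does. Hence there is $t\ge\theta$ such that $\operatorname{dist}(\tilde u^k,\widehat{\mathcal U})\le t\|R(\tilde u^k)\|$ for every $k\ge0$. By (5) and (11),

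$$D_k:=\operatorname{dist}_G(u^k,\widehat{\mathcal U})\le\|v^k\|_G+\sqrt\beta\,t\|R(\tilde u^k)\|\le(1+2\beta t)\|v^k\|_G.$$

With $\xi:=q(t)$, inequality (16) therefore gives

$$\|u^{k+1}-\hat u\|_G^2\le\|u^k-\hat u\|_G^2-(1-\xi^2)D_k^2\qquad\text{for all }\hat u\in\widehat{\mathcal U}.\tag{20}$$

Let $\hat u^k$ be a point of $\widehat{\mathcal U}$ nearest to $u^k$ in the $G$-norm. Taking $\hat u=\hat u^k$ in (20) proves (17). Once $\|\tilde u^k-u^\infty\|\le r$, the same computation works with $t=\theta$.

By (16), $\|u^j-\hat u^k\|_G\le D_k$ for all $j\ge k$. Letting $j\to\infty$ and using the triangle inequality, we get $\|u^k-u^\infty\|_G\le2D_k$. Together with (17), this gives (18). Inserted into (20) with $\hat u=u^\infty$, it gives (19). □

The bound $\|u^k-u^\infty\|_G\le2D_k$ is a classical property of Fejér monotone sequences [2]. It is used in the same way in [8] to obtain a Q-linear rate.

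To compare constants, recall that [7, Theorem 2] asserts (17) for some $\xi\in[\kappa,1)$, where

$$\kappa=\sqrt{1-\frac{c}{4(1+\theta\sqrt{\kappa_1\beta})^2}},\qquad\kappa_1=\frac{\max\{3L^2+2/\tau^2,\ 2L^2+3/\sigma^2\}}{\lambda_{\min}(G)}+\frac{3\eta^2}{\lambda_{\min}(H)}.$$

Replacing our $\xi$ by $\max\{\xi,\kappa\}$ gives exactly this assertion, so that theorem is now proved in full. In both statements $\xi$ may depend on the run.

The proof in [7] also gives the factor $\kappa$ for large $k$, and our factor $q(\theta)$ is strictly smaller. Indeed, with $m=\max\{1/\tau,1/\sigma\}$,

$$\lambda_{\min}(G)\,\beta\le\beta^2\le(m+L)^2\le2m^2+2L^2\le\lambda_{\min}(G)\,\kappa_1.$$

Hence $\beta\le\kappa_1$ and $1+2\beta\theta<2(1+\theta\sqrt{\kappa_1\beta})$, that is, $q(\theta)<\kappa$.

As in [7], calmness is automatic in the polyhedral case.

**Corollary 1.** *If the graph of $R$ is a finite union of polyhedra, then every run of Algorithm 1 satisfies (3) for some $\theta,r>0$, and hence satisfies the conclusions of Theorem 2.*

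*Proof.* Robinson [12] proved the following for a multifunction $F$ whose graph is a finite union of polyhedra. There is $\theta>0$ such that, for each $z_0$, we have $F(z)\subseteq F(z_0)+\theta\|z-z_0\|B$ for all $z$ near $z_0$, where $B$ is the closed unit ball. Apply this to $F=R^{-1}$ with $z_0=0$ and $z=R(u)$. Since $R(u)\to0$ as $u\to u^\infty$, we obtain (3). □

## 5 A counterexample for uniform averages

Inequality (39) in [7, Theorem 1] asserts that $\Gamma(U^N,u)\le\|u^0-u\|_G^2/(\rho N)$ for every $u\in\mathcal U$. Its derivation, in the last line of [7, (37)], multiplies the inequality $2\alpha_k\ge1$ by $\Gamma(\tilde u^k,u)$, which can be negative. The step is valid at saddle points, so [7, Theorem 2] is unaffected. The following example shows that the unrestricted ergodic bound itself fails.

Let $\mathcal X=\mathcal Y=\mathbb R$, $f=g=0$ and $K=1$, so that $\mathcal L(x,y)=xy$. Take $\tau=1$, $\sigma=\frac12$, $\rho=1$ and $\eta=0.99$. Then $H=1$ and $\|(a,b)\|_G^2=(a-b)^2+b^2$. Relations (6), (7) and (9) give

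$$\tilde x^k=x^k-y^k,\qquad e^k=x^k-2\tilde x^k+2(\tilde y^k-y^k),\qquad d^k=v^k+(e^k,e^k).$$

Start from $u^0=(20,20)$ and choose $\tilde y^0=1$ and $\tilde y^1=-12$. The first two iterations are as follows.

| $k$ | $u^k$ | $\tilde u^k$ | $v^k$ | $e^k$ | $\Vert v^k\Vert_G^2$ | $d^k$ | $\alpha_k$ |
|---|---|---|---|---|---|---|---|
| 0 | $(20,20)$ | $(0,1)$ | $(20,19)$ | $-18$ | $362$ | $(2,1)$ | $10$ |
| 1 | $(0,10)$ | $(-10,-12)$ | $(10,22)$ | $-24$ | $628$ | $(-14,-2)$ | $25/37$ |

Both steps satisfy (8), because $324/362$ and $576/628$ are less than $0.92<\eta^2$. They are also compatible with [7, Assumption 1], since an inner solver may produce these values first and the exact proximal point afterwards.

Now $U^2=(-5,-\frac{11}2)$. At the comparison point $u=u^0$ we find

$$\Gamma(U^2,u^0)=-5\cdot20+20\cdot\tfrac{11}2=10>0=\frac{\|u^0-u^0\|_G^2}{2\rho}.$$

Thus the printed bound fails, even if its right-hand side is multiplied by an arbitrary constant. Theorem 1(ii) covers both explicit applications of that bound in [7]: the estimates at saddle points following its Theorem 1, and the matrix game estimate in its Section 6.1, where $\eta=0$.

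## 6 Conclusions

In the $G$-metric, the error criterion of I-PDA says that $d^k$ approximates $v^k$ with relative error at most $\eta$. This yields a descent inequality and a residual bound, from which global convergence and, under calmness, linear convergence follow in a few lines. The argument proves the whole of [7, Theorem 2], improves its eventual factor, and strengthens R-linear convergence of the iterates to Q-linear convergence in the $G$-norm. The separate ergodic bound of [7] needs a correction. It holds if the averages are weighted by $\alpha_k$, or if the comparison point is a saddle point.

## References

1. Alves, M.M., Lorenz, D.A., Naldi, E.: A general framework for inexact splitting algorithms with relative errors and applications to Chambolle-Pock and Davis-Yin methods. arXiv:2407.05893 (2024)
2. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
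3. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
4. He, B.S.: On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. Preprint, Optimization Online (2011)
5. He, B.S., Yuan, X.M.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**, 119–149 (2012)
6. Jiang, F., Cai, X., Wu, Z., Han, D.: Approximate first-order primal-dual algorithms for saddle point problems. Math. Comp. **90**, 1227–1262 (2021)
7. Jiang, F., Wu, Z., Cai, X., Zhang, H.: A first-order inexact primal-dual algorithm for a class of convex-concave saddle point problems. Numer. Algorithms (2021). https://doi.org/10.1007/s11075-021-01069-x
8. Jiang, X.: Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035 (2026)
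9. Marcavillaca, R.T., Roldán, F.: Inexact warped resolvent iterations. arXiv:2606.15426 (2026)
10. Parente, L.A., Lotito, P.A., Solodov, M.V.: A class of inexact variable metric proximal point algorithms. SIAM J. Optim. **19**, 240–260 (2008)
11. Rasch, J., Chambolle, A.: Inexact first-order primal-dual algorithms. Comput. Optim. Appl. **76**, 381–430 (2020)
12. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. **14**, 206–214 (1981)
13. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
14. Shen, L., Sun, P., Wang, Y., Liu, W., Zhang, T.: An algorithmic framework of variable metric over-relaxed hybrid proximal extra-gradient method. In: Proceedings of the 35th International Conference on Machine Learning, PMLR 80 (2018). arXiv:1805.06137
15. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59–70 (1999)
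16. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999). (Source of the error criterion in the form (12) and of the descent constant $1-\eta^2$ for a unit correction step.)
17. Solodov, M.V., Svaiter, B.F.: A unified framework for some inexact proximal point algorithms. Numer. Funct. Anal. Optim. **22**, 1013–1035 (2001)
18. van Treek, K., Peña, J.F., Vera, J.C., Zuluaga, L.F.: Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540 (2025)
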